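# Consistency of the generalised Tukey depth by use of colourful Carathéodory theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised Tukey depth measures centrality in any data space that is described by a formal context. Its empirical version is known to be consistent if the attribute extents form a Glivenko–Cantelli class, but this condition is not necessary. In this article we give the exact condition for distribution-free consistency. For an arbitrary formal context, the depth can be estimated uniformly over all objects and all finitely supported distributions if and only if a colourful Carathéodory theorem holds for the depth contours. In that case the empirical depth is such an estimator. If the Carathéodory number is finite, then either the empirical depth converges at rate $n^{-1/2}$, or the worst-case error of every estimator stays bounded away from zero. Without this assumption, convergence can be arbitrarily slow. Finally, we consider contexts on Polish spaces that satisfy measurability conditions and a compactness condition. There the upper bounds hold for all Borel distributions. Moreover, consistency at a single object for every Borel distribution is equivalent to a colourful Carathéodory theorem with a continuum of colours.

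## 1. Introduction

*Data depth functions* order the points of a space from central to outlying with respect to a distribution. Since this distribution is unknown in applications, inference based on depth requires that the depth can be estimated. For the Tukey depth on $\mathbb R^d$, see [28], this follows from the uniform law of large numbers for halfspaces, see [14, 30]. Consistency results are also available for object data [13], fuzzy data [18] and depth based on translates of a convex body [24].

Blocher and Schollmeyer [8] use *formal concept analysis* to treat non-standard data in one framework, which includes the *generalised Tukey depth* of [10]. They prove that this depth is consistent, their Property (P11), if the attribute extents form a Glivenko–Cantelli class. They add that the convergence is uniform over all distributions if the VC dimension is finite, see [8, Section 6.3].

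However, these are conditions on the chosen attributes, whereas the depth depends only on the closure system they generate. It is noted in [8] that one can sometimes obtain consistency by changing the attributes. We will see that this does not always work. Thus, the question remains for which data spaces the generalised Tukey depth can be estimated at all.

The aim of this article is to answer this question in the distribution-free sense. The answer comes from combinatorial convexity. Bárány's *colourful Carathéodory theorem* [3] states that if a point of $\mathbb R^d$ lies in the convex hull of each of $d+1$ sets, then it lies in the convex hull of some selection of one point from each set. We prove the following.

1. For every formal context, the depth can be estimated uniformly over objects and finitely supported distributions if and only if an analogue of Bárány's theorem holds for depth contours (Theorem 1).
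2. For finite Carathéodory number, the empirical depth converges at rate $n^{-1/2}$ whenever such estimation is possible (Theorem 2).
3. For the regular contexts of Definition 3, consistency at one object for every Borel distribution is characterised by a version with a continuum of colours (Theorem 3). For these contexts the upper bounds in 1 and 2 extend to all Borel distributions (Theorem 4).

The closest earlier work is the following. In $\mathbb R^d$, the convex hull of a large sample contains a given Tukey depth contour with high probability. This follows from the $\varepsilon$-net theorem [19], see [4] and, for sharp bounds at a single point, [20]. Holmsen [21] showed that the colourful Helly theorem implies the fractional Helly theorem, and we adapt his iterative construction. The articles [12, 26] derive colourful theorems from a bound on the VC dimension of all convex sets. The passage from detecting a property to estimating a parameter parallels [16], and the contrast between Theorems 1 and 3 parallels that between uniform and universal Glivenko–Cantelli classes, see [29]. To our knowledge, colourful Carathéodory theorems have not previously been identified as a criterion for consistency.

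The article is organised as follows. Section 2 gives two motivating examples, and Section 3 recalls formal concept analysis. Section 4 defines the colourful Carathéodory properties. Section 5 contains the theorems and their proofs, and Section 6 applies them to examples. Section 7 concludes.

## 2. Motivation

The generalised Tukey depth of an object is one minus the largest probability of an extent, that is, an abstract convex set, which misses the object. The following examples show that the familiar complexity measures do not decide whether it is consistent.

**Example 1.** Let $B_1,B_2,\dots$ be the non-empty clopen subsets of $\{0,1\}^{\mathbb N}$. Add isolated points $u_j,g_j$ for $j\in\mathbb N$, and order the resulting space $G$ by $u_j<g_j<x$ for all $x\in B_j$. The extents are the topologically closed sets that contain every object lying between two of their elements.

The set $E_j=G\setminus(B_j\cup\{g_j\})$ is maximal among the extents that miss $g_j$. Every extent is an intersection of attribute extents, so $E_j$ is an attribute extent in *every* context with this closure system. Under the coin-tossing measure, each finite sample lies in some $B_j$ of arbitrarily small probability. Hence no choice of attributes gives a Glivenko–Cantelli class. Nevertheless, we will see that the empirical depth converges uniformly at rate $n^{-1/2}$.

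**Example 2.** Let $G=\mathbb R^2\cup\{*\}$, where the isolated point $*$ is a category meaning "dispersed". The extents are the compact convex sets of diameter less than one, and the sets $C\cup\{*\}$ with $C$ convex and topologically closed. Thus, two locations imply $*$ exactly when their distance is at least one. The Carathéodory and Radon numbers are finite, as they are for the plane.

Consider the uniform distribution on a circle of diameter one. The depth of $*$ is $1/2$. Almost surely a sample contains no antipodal pair, so the empirical depth of $*$ is zero for every sample size.

In Example 2 there are arbitrarily many pairs that each imply $*$, while no selection of one point from each pair does. Bárány's theorem excludes this pattern for ordinary convexity.

## 3. Formal concept analysis and the generalised Tukey depth

We use the notation of [8], and refer to [17] for background. A *formal context* $\mathbb K=(G,M,I)$ consists of objects $G$, attributes $M$ and a relation $I\subseteq G\times M$. For $A\subseteq G$, let $\Psi(A)$ be the set of attributes shared by all objects in $A$. For $B\subseteq M$, let $\Phi(B)$ be the set of objects having all attributes in $B$. The images of the closure operator $\gamma=\Phi\circ\Psi$ are the *extents*, and the sets $\Phi(m)$ with $m\in M$ are the *attribute extents*.

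We say that $A$ *implies* an object or a set of objects if $\gamma(A)$ contains it. Note that $g\notin\gamma(A)$ if and only if some attribute extent contains $A$ and misses $g$.

**Definition 1** ([8, 10]). The *generalised Tukey depth* of $g\in G$ with respect to a probability measure $P$ is
$$T(g,P)=1-\sup_{m\in M\setminus\Psi(g)}P(\Phi(m)),$$
where the supremum of the empty set is zero.

Objects in $\gamma(\emptyset)$ lie in every extent and always have depth one, so we may ignore them. Throughout, we fix a non-empty set $Z\subseteq G\setminus\gamma(\emptyset)$ of objects whose depth is to be estimated. The main cases are $Z=G\setminus\gamma(\emptyset)$ and $Z=\{g\}$. For non-empty $Y\subseteq Z$ we put
$$T(Y,P)=\inf_{g\in Y}T(g,P),\qquad \mathrm{Cont}_\varepsilon(P)=\{g\in Z: T(g,P)\ge\varepsilon\}.$$

Let $\mathscr P_0$ be the set of finitely supported probability measures on $G$. If $P\in\mathscr P_0$ and $S$ is a finite set containing its support, then
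$$1-T(Y,P)=\max\{P(A): A\subseteq S,\ Y\not\subseteq\gamma(A)\}.\tag{1}$$
As an infimum of probabilities, $T(Y,\cdot)$ is concave and $1$-Lipschitz in total variation.

Let $X_1,X_2,\dots$ be i.i.d. with law $P$, and let $P_n$ be the empirical measure of the first $n$ observations. Changing one observation changes $T(Y,P_n)$ by at most $1/n$.

**Definition 2.** The *risk of the empirical depth* and the *minimax risk* are
$$R_n=\sup_{P\in\mathscr P_0}\mathbb E\sup_{g\in Z}|T(g,P_n)-T(g,P)|,\qquad R_n^*=\inf_{\hat T}\sup_{P\in\mathscr P_0}\mathbb E\sup_{g\in Z}|\hat T(g)-T(g,P)|,$$
where $\hat T$ ranges over all estimators based on $X_1,\dots,X_n$.

Working with $\mathscr P_0$ requires no measurability assumptions. For general measures we use the following class of contexts.

**Definition 3.** A context is *regular* if $G$ is a Polish space and the following hold.

1. The attribute extents are Borel sets.
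2. For every $n\ge0$, the set $\{(g,x_1,\dots,x_n): g\in\gamma(x_1,\dots,x_n)\}$ is Borel.
3. Every object implied by a compact set is implied by a finite subset of it.

Every context on a countable set is regular for the discrete topology. The halfspace context on $\mathbb R^d$ and Examples 1 and 2 are regular as well.

## 4. Definition of the colourful Carathéodory properties

A *transversal* of sets $A_1,\dots,A_r$ is a tuple $(a_1,\dots,a_r)$ with $a_i\in A_i$. We think of the indices as colours. The sets need not be disjoint.

**(C1)** *Carathéodory property for deep objects.* For every $\varepsilon>0$ there is $c\in\mathbb N$ such that, for all $P\in\mathscr P_0$, every $g\in\mathrm{Cont}_\varepsilon(P)$ is implied by at most $c$ support points of $P$.

**(C2)** *Colourful Carathéodory property for small sets.* For every $s\in\mathbb N$ there is $r=r(s)$ such that any non-empty sets $A_1,\dots,A_r\subseteq G$ with at most $s$ elements each have a transversal with
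$$Z\cap\gamma(A_1)\cap\dots\cap\gamma(A_r)\subseteq\gamma(a_1,\dots,a_r).$$

**(C3)** *Colourful Carathéodory property for contours.* For every $\varepsilon>0$ there is $r$ such that, for all $\mu_1,\dots,\mu_r\in\mathscr P_0$, some transversal of their supports satisfies
$$\mathrm{Cont}_\varepsilon(\mu_1)\cap\dots\cap\mathrm{Cont}_\varepsilon(\mu_r)\subseteq\gamma(a_1,\dots,a_r).$$

The last property concerns a single object $g$ of a regular context.

**(C4)** *Colourful Carathéodory property with a continuum of colours.* Let $s\in\mathbb N$, and let $a:[0,1]\to G^s$ be any Borel map with $g\in\gamma(a_1(t),\dots,a_s(t))$ for all $t$. Then there are distinct $t_1,\dots,t_n$ and indices $l_1,\dots,l_n$ with $g\in\gamma(a_{l_1}(t_1),\dots,a_{l_n}(t_n))$.

The *Carathéodory number* on $Z$ is the least $c\ge1$ such that every $g\in Z$ implied by a finite set is implied by at most $c$ of its elements. If it is finite, then (C1) holds, because an object of positive depth is implied by the support. If in addition $Z=\{g\}$, then (C2) is the statement of Bárány's theorem at $g$, with some finite number of colours in place of $d+1$.

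## 5. Structural properties characterising consistency

We use standard concentration inequalities and Dudley's entropy bound in the form given in [11].

### 5.1. Distribution-free consistency

We begin with three lemmas. The first is a lower bound that uses a collision argument familiar from distribution-free testing, compare [6].

**Lemma 1.** *Let $\mu_1,\dots,\mu_r\in\mathscr P_0$ and $\varepsilon>0$. If no transversal of the supports implies $\bigcap_i\mathrm{Cont}_\varepsilon(\mu_i)$, then*
$$R_n^*\ge\frac\varepsilon2\Big(1-\frac{n^2}{2r}\Big).$$

*Proof.* Put $P=\frac1r\sum_i\mu_i$. For a transversal $a$, put $Q_a=\frac1r\sum_i\delta_{a_i}$ and choose $g_a\in\bigcap_i\mathrm{Cont}_\varepsilon(\mu_i)$ that is not implied by $a$. Then $T(g_a,Q_a)=0$, and $T(g_a,P)\ge\varepsilon$ by concavity.

Draw $a_i\sim\mu_i$ independently, and draw independent uniform colours $i_1,\dots,i_n$. Given $a$, the objects $X_l'=a_{i_l}$ form a sample from $Q_a$. Let $X_l=X'_l$ if the colour $i_l$ has not occurred before, and otherwise draw $X_l$ afresh from $\mu_{i_l}$. Then $X_1,\dots,X_n$ is a sample from $P$.

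With probability at least $1-n^2/(2r)$ the two samples coincide. In that case, the errors of any estimator at $g_a$ for the two targets $P$ and $Q_a$ add up to at least $\varepsilon$. Taking expectations proves the claim. ∎

The second lemma is an $\varepsilon$-net theorem without a VC assumption. It uses the following result of Karpovsky and Milman [22], where $[s]=\{1,\dots,s\}$. If $W\subseteq[s]^N$ does not project onto $[s]^r$ on any $r$ coordinates, then
$$|W|\le\sum_{j<r}\binom Nj(s-1)^{N-j}.$$
For $s=2$ this is the Sauer–Shelah lemma.

**Lemma 2.** *Assume (C1) and (C2). For every $\varepsilon\in(0,1]$ there are $r,s\in\mathbb N$ such that, for all $P\in\mathscr P_0$ and all $n$,*
$$\Pr\big(\mathrm{Cont}_\varepsilon(P)\not\subseteq\gamma(X_1,\dots,X_n)\big)\le2(n+1)^re^{-n/(4s)}.\tag{2}$$

*Proof. Step 1: one object.* This step follows the idea of [21]. Let $c$ be given by (C1) for $\varepsilon/2$, and put $k=r(c)$ and $p=(\varepsilon/(2c))^k$. We show that every $g\in\mathrm{Cont}_\varepsilon(P)$ satisfies
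$$\Pr(g\in\gamma(X_1,\dots,X_k))\ge p.\tag{3}$$

If $P(W)\ge1-\varepsilon/2$, then $T(g,P(\cdot\mid W))\ge\varepsilon/2$ by the Lipschitz property. Hence every such $W$ contains a set of at most $c$ objects that implies $g$. This set is non-empty because $g\notin\gamma(\emptyset)$.

For $0\le j\le k$ and $x\in G^j$, put
$$h(x)=\Pr(g\in\gamma(x_1,\dots,x_j,X_{j+1},\dots,X_k)).$$
We choose sets $A_1,\dots,A_k$ successively, and write $h_j$ for the sum of $h$ over $A_1\times\dots\times A_j$. Thus $h_0$ is the probability in (3).

Given $A_1,\dots,A_j$, the function $y\mapsto\sum_{x\in A_1\times\dots\times A_j}h(x,y)$ has $P$-mean $h_j$. By Markov's inequality, it is at most $2h_j/\varepsilon$ on a set $W$ with $P(W)\ge1-\varepsilon/2$. Choose $A_{j+1}\subseteq W$ with at most $c$ elements that implies $g$. Then $h_{j+1}\le(2c/\varepsilon)h_j$.

By (C2), some transversal of $A_1,\dots,A_k$ implies $g$. So $h_k\ge1$, which gives (3).

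*Step 2: all objects.* Put $\delta=2(1-p)^{\lfloor(s-1)/k\rfloor}$. This is exponentially small in $s$. Hence we can fix $s\ge2$ such that $\delta<1/2$ and
$$-\delta\log\delta-(1-\delta)\log(1-\delta)\le\frac1{4s}.$$
Put $r=r(s)$. Draw an array $(X_{i,l})_{i\le n,\,l\le s}$ of independent observations, and let $B_i$ be the set of entries in row $i$.

For $\sigma\in[s]^n$, let $\mathcal E_\sigma$ be the event that some $g\in Z$ is implied by at least $(1-\delta)n$ of the sets $B_i$, but not by $X_{1,\sigma_1},\dots,X_{n,\sigma_n}$. All these events have the same probability.

Suppose that the first column does not imply $\mathrm{Cont}_\varepsilon(P)$, and choose a witness $g$ depending only on this column. By (3), each $B_i$ fails to imply $g$ with conditional probability at most $\delta/2$. By Markov's inequality, $\mathcal E_{(1,\dots,1)}$ then occurs with conditional probability at least $1/2$. So the left side of (2) is at most $2\Pr(\mathcal E_\sigma)$, and we may take $\sigma$ uniformly at random.

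Now fix the array. For $J\subseteq[n]$ with $|J|\ge(1-\delta)n$, let $W_J$ be the set of $\tau\in[s]^J$ such that
$$Z\cap\bigcap_{i\in J}\gamma(B_i)\not\subseteq\gamma(X_{i,\tau_i}:i\in J).$$
For any $r$ rows in $J$, (C2) gives a choice of entries that no element of $W_J$ extends. The Karpovsky–Milman bound therefore yields
$$\frac{|W_J|}{s^{|J|}}\le(n+1)^r(1-1/s)^{|J|}\le(n+1)^re^{-n/(2s)}.$$
The event $\mathcal E_\sigma$ requires $\sigma|_J\in W_J$ for one of these sets $J$. By the choice of $s$, there are at most $e^{n/(4s)}$ of them. This proves (2). ∎

The third lemma transfers a large subset of the sample back to the population. Statements of this type are known in property testing, see [1, 7]. We give a direct proof by the conditioning technique also used in [27].

For non-empty $Y\subseteq Z$, let $H_k=\{x\in G^k: Y\subseteq\gamma(x_1,\dots,x_k)\}$. For a function $q$ on $G$, let $q^{\otimes k}(x)=q(x_1)\cdots q(x_k)$.

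**Lemma 3.** *For all $k\in\mathbb N$ and $\eta>0$ there is $n_0=n_0(k,\eta)$ with the following property. Let $P\in\mathscr P_0$, or let the context be regular, $P$ a Borel probability measure and $Y$ a singleton. For every $n\ge n_0$ there is a random measurable function $q:G\to[0,1]$ with*
$$\mathbb E\int q\,dP\ge1-\mathbb E\,T(Y,P_n)-\eta,\qquad\mathbb E\int_{H_k}q^{\otimes k}\,dP^k\le\eta.$$

*Proof.* Given the sample, choose $J$ uniformly among the largest index sets with $Y\not\subseteq\gamma(X_i:i\in J)$. Let $V_i$ be the indicator of $i\in J$. The pairs $(X_i,V_i)$ are exchangeable, and $\mathbb EV_i=1-\mathbb E\,T(Y,P_n)$ by (1).

Let $\mathcal F_j$ be generated by the first $j$ pairs. For $j<n$, write
$$\mathbb E[V_n\mid\mathcal F_j,X_n]=q_j(X_n),$$
where the function $q_j:G\to[0,1]$ depends measurably on these $j$ pairs. The sequence $(q_j(X_n))_j$ is a martingale with values in $[0,1]$.

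Fix $\ell\in\mathbb N$ and let $n\ge(\ell+1)k$. Martingale increments are orthogonal, so some $j\in\{0,k,\dots,(\ell-1)k\}$ satisfies
$$\mathbb E\big(q_{j+k-1}(X_n)-q_j(X_n)\big)^2\le1/\ell.$$
Put $q=q_j$. For $j<i\le j+k$, let $\mathcal G_i$ be generated by $X_i$ and the pairs with indices in $[j+k]\setminus\{i\}$. By exchangeability,
$$\mathbb E\big|\mathbb E[V_i\mid\mathcal G_i]-q(X_i)\big|\le\ell^{-1/2}.$$

Write $X^*=(X_{j+1},\dots,X_{j+k})$. The product $1_{H_k}(X^*)V_{j+1}\cdots V_{j+k}$ vanishes by the definition of $J$. Replace its factors $V_i$ by $q(X_i)$ one at a time. In each step, the other factors are $\mathcal G_i$-measurable and lie in $[0,1]$. This gives the first of the relations
$$\mathbb E\big[1_{H_k}(X^*)q^{\otimes k}(X^*)\big]\le k\ell^{-1/2},\qquad\mathbb E\,q(X_{j+1})=\mathbb EV_n.\tag{4}$$
The second follows from exchangeability.

It remains to account for the dependence between $q$ and $X^*$. Let $\varphi(x)$ be either $1_{H_k}(x)q^{\otimes k}(x)$ or $q(x_1)$. By exchangeability, $\mathbb E\varphi(X^*)$ is the expected average of $\varphi$ over $N=\lfloor n/k\rfloor-\ell$ disjoint blocks of $k$ observations with indices above $j$.

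Given $X_1,\dots,X_j$, these blocks are independent with law $P^k$, and $\varphi$ is one of at most $2^j$ fixed functions. For each of these functions, the average differs from the integral by at most $N^{-1/2}$ in mean. Therefore
$$\Big|\mathbb E\varphi(X^*)-\mathbb E\int\varphi\,dP^k\Big|\le2^{\ell k}N^{-1/2}.$$
Together with (4), the claim follows by choosing first $\ell$ and then $n_0$. ∎

**Theorem 1.** *For every formal context and every non-empty $Z\subseteq G\setminus\gamma(\emptyset)$, the following are equivalent.*

1. *$R_n\to0$.*
2. *$R_n^*\to0$.*
3. *Property (C3) holds.*
4. *Properties (C1) and (C2) hold.*
5. *For every $\varepsilon>0$, we have $\sup_{P\in\mathscr P_0}\Pr\big(\mathrm{Cont}_\varepsilon(P)\not\subseteq\gamma(X_1,\dots,X_n)\big)\to0$.*

*If these statements fail, then $\inf_nR_n^*>0$.*

*Proof.* Clearly 1 implies 2. If (C3) fails for some $\varepsilon$, then Lemma 1 applies for every $r$ and gives $R_n^*\ge\varepsilon/2$ for all $n$. This shows that 2 implies 3, and it proves the last assertion.

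Assume (C3). Taking all $\mu_i$ equal gives (C1). If $\mu_i$ is uniform on $A_i$ and $|A_i|\le s$, then $Z\cap\gamma(A_i)\subseteq\mathrm{Cont}_{1/s}(\mu_i)$, which gives (C2). Thus 3 implies 4. By Lemma 2, 4 implies 5.

We now assume 5 and prove 1 in three steps.

*Step 1: the bias.* We show that
$$b_n=\sup_{P\in\mathscr P_0}\ \sup_{\emptyset\ne Y\subseteq Z}\big(T(Y,P)-\mathbb E\,T(Y,P_n)\big)\to0.$$
Note that $b_n\ge0$ by concavity. Fix $\varepsilon>0$, and choose a sample size $k$ for which the supremum in 5 is at most $1/2$. We claim that every $q:G\to[0,1]$ satisfies
$$\int q\,dP\le1-T(Y,P)+\varepsilon+\Big(2\int_{H_k}q^{\otimes k}\,dP^k\Big)^{1/k}.\tag{5}$$

To see this, let $w=\int q\,dP>0$ and $Q=qP/w$. If $T(Y,Q)\ge\varepsilon$, then $Y\subseteq\mathrm{Cont}_\varepsilon(Q)$. Hence $Q^k(H_k)\ge1/2$, and $w$ is bounded by the last term in (5). Otherwise, by (1), some set $A$ that does not imply $Y$ has $Q(A)>1-\varepsilon$. Then $1-T(Y,P)\ge P(A)\ge wQ(A)\ge w-\varepsilon$. This proves (5).

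Apply (5) to the function from Lemma 3 and use Jensen's inequality. For $n\ge n_0(k,\eta)$ we obtain $b_n\le\varepsilon+\eta+(2\eta)^{1/k}$. Since $\eta$ and then $\varepsilon$ can be taken arbitrarily small, $b_n\to0$.

*Step 2: underestimation.* Put
$$\lambda_n=\sup_{P\in\mathscr P_0}\mathbb E\sup_{g\in Z}\big(T(g,P)-T(g,P_n)\big)_+.$$
Fix $N\in\mathbb N$ and let $Y_l=\mathrm{Cont}_{l/N}(P)$ for $0\le l\le N$. If $l/N\le T(g,P)<(l+1)/N$, then
$$T(g,P)-T(g,P_n)\le1/N+T(Y_l,P)-T(Y_l,P_n).$$
By bounded differences, $T(Y_l,P_n)$ has variance at most $1/n$. Hence
$$\lambda_n\le1/N+(N+1)(b_n+n^{-1/2}),$$
and so $\lambda_n\to0$.

*Step 3: overestimation.* Take a second, independent sample with empirical measures $P'_k$ for $k\le n$, and put $\bar P=(P_n+P_n')/2$. Define
$$\xi=\sup_{g\in Z}\big(T(g,\bar P)-T(g,P_k')\big)_+,\qquad\xi'=\sup_{g\in Z}\big(T(g,P)-T(g,P'_n)\big)_+.$$
Given $\bar P$, the first $k$ observations of the second sample are drawn without replacement from the $2n$ pooled observations. Comparison with drawing with replacement gives $\mathbb E\xi\le\lambda_k+k^2/(4n)$. By concavity,
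$$T(g,P_n)\le2T(g,\bar P)-T(g,P_n')\le2T(g,P_k')-T(g,P)+2\xi+\xi'.$$
Average over the second sample and use $\mathbb E\,T(g,P'_k)\le T(g,P)$. This bounds $T(g,P_n)-T(g,P)$ by $\mathbb E[2\xi+\xi'\mid X_1,\dots,X_n]$, simultaneously for all $g\in Z$. Altogether,
$$R_n\le2\lambda_n+2\lambda_k+k^2/n.$$
Letting first $n$ and then $k$ tend to infinity proves 1. ∎

**Remark 1.** The obstruction is not specific to the Tukey depth. Let $D$ be any depth function that vanishes outside the closure $\gamma$ of the support. Suppose that, for each $\varepsilon>0$, it is bounded away from zero on $\mathrm{Cont}_\varepsilon(P)$, uniformly in $P\in\mathscr P_0$. The proof of Lemma 1 uses nothing else. Hence, if (C3) fails, no such $D$ can be estimated uniformly.

### 5.2. Rates of convergence

In this subsection, constants depend only on the Carathéodory number and on the function $r(\cdot)$ in (C2).

For a finite set $S$, call $F\subseteq S$ *critical for $g$ in $S$* if it is maximal among the subsets of $S$ that do not imply $g$. Let $\mathcal C(S)$ consist of the sets that are critical for some $g\in Z$. These are the only sets needed in (1). The next lemma is in the spirit of the bound of Balas and Yu [2] on maximal independent sets in graphs without large induced matchings.

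**Lemma 4.** *Assume that the Carathéodory number $c$ on $Z$ is finite and that (C2) holds. Then there is a constant $L$ with $\log|\mathcal C(S)|\le L\log^2(2n)$ whenever $1\le|S|\le n$.*

*Proof.* Put $r=r(c)$ and $\varepsilon=4^{-r}/(2cr)$. Suppose that $\mathcal C(S)$ shatters a set $D$ with $|D|=2t\ge2$, and let $U$ be uniform on $D$. For $C\subseteq S$ with $|C|\le cr$, define
$$\mu_C=\Big(1-\frac{|C|}{2cr}\Big)U+\frac1{2cr}\sum_{x\in C}\delta_x.$$
We claim that for every $N\subseteq D$ with $|N|\le t$ there is such a set $C$ with
$$\mathrm{Cont}_\varepsilon(\mu_C)\not\subseteq\gamma(C\cup N).\tag{6}$$

Choose $g\in Z$ and a set $F$, critical for $g$ in $S$, with $F\cap D=N$. By maximality of $F$, for each $v\in D\setminus N$ there is $E_v\subseteq F$ with $|E_v|\le c-1$ and $g\in\gamma(E_v\cup\{v\})$.

Draw $v_1,\dots,v_r$ independently and uniformly from $D\setminus N$, and apply (C2) to the sets $E_{v_i}\cup\{v_i\}$. For every outcome there is $J\subseteq[r]$ such that
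$$g\in\gamma\Big(\{v_i:i\in J\}\cup\bigcup_{i\notin J}E_{v_i}\Big).$$
Some fixed $J$ has this property with probability at least $2^{-r}$. Fix the values $v_i$ for $i\notin J$ so that the conditional probability is still at least $2^{-r}$, and put $C=\bigcup_{i\notin J}E_{v_i}$. Since $U(D\setminus N)\ge1/2$, the set $C$ together with $r$ independent draws from $U$ implies $g$ with probability at least $4^{-r}$.

Let $E$ be an attribute extent that misses $g$. If $E$ misses an element of $C$, then $\mu_C(G\setminus E)\ge1/(2cr)$. Otherwise $U(E)^r\le1-4^{-r}$, so that $U(G\setminus E)\ge4^{-r}/r$. In both cases $\mu_C(G\setminus E)\ge\varepsilon$. Hence $g\in\mathrm{Cont}_\varepsilon(\mu_C)$. Since $C\cup N\subseteq F$ does not imply $g$, this proves (6).

Now let $N$ consist of $t$ independent draws from $U$. For fixed $C$, a sample of size $t$ from $\mu_C$ can be coupled to lie in $C\cup N$. Let $r',s'$ be the constants of Lemma 2 for $\varepsilon$. By (6) and a union bound over $C$,
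$$1\le(n+1)^{cr}\cdot2(t+1)^{r'}e^{-t/(4s')}.$$
As $t\le n$, this gives $t=O(\log(2n))$. Thus $\mathcal C(S)$ has VC dimension $O(\log(2n))$, and the Sauer–Shelah lemma completes the proof. ∎

**Theorem 2.** *Assume that the Carathéodory number on $Z$ is finite. If (C2) holds, then $R_n=O(n^{-1/2})$. If (C2) fails, then $\inf_nR_n^*>0$.*

*Proof.* The second statement is part of Theorem 1. Assume (C2).

*Step 1: a preliminary rate.* Consider $n$ pairs $(x_i^+,x_i^-)$ of objects. Let $\mu$ be the empirical measure of all $2n$ objects and $S$ its support. For independent uniform signs $\sigma_i$, let $\mu_\sigma$ be the empirical measure of the objects $x_i^{\sigma_i}$. Let $\Delta_n$ be the supremum, over all choices of the pairs, of
$$\mathbb E_\sigma\sup_{g\in Z}|T(g,\mu_\sigma)-T(g,\mu)|.$$
Randomly swapping $X_i$ and $X_{n+i}$ shows that $\mathbb E\sup_g|T(g,P_n)-T(g,P_{2n})|\le\Delta_n$. For $P\in\mathscr P_0$, the empirical measures converge to $P$ in total variation. Hence
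$$R_n\le\sum_{j\ge0}\Delta_{2^jn}.\tag{7}$$

Put
$$\zeta(F)=\mu_\sigma(F)-\mu(F)=\frac1{2n}\sum_{i=1}^n\sigma_i\big(1_F(x_i^+)-1_F(x_i^-)\big),\qquad W=\max_{F\in\mathcal C(S)}|\zeta(F)|.$$
By (1), $|T(g,\mu_\sigma)-T(g,\mu)|\le W$ for all $g\in Z$. Hoeffding's inequality and Lemma 4 give
$$\Pr(W>u)\le2\exp\big(L\log^2(4n)-2nu^2\big).\tag{8}$$
With (7) we obtain $R_n=O(n^{-1/2}\log(2n))$.

*Step 2: nearly optimal sets.* Put $\eta=n^{-1/3}$. Let $\mathcal N$ consist of all $F\in\mathcal C(S)$ for which some $g\in Z$ satisfies
$$g\notin\gamma(F)\qquad\text{and}\qquad\mu(F)\ge1-T(g,\mu)-2\eta.$$
If $W\le\eta$, then for every $g$ the critical sets attaining the maximum in (1) for $\mu$ and for $\mu_\sigma$ belong to $\mathcal N$. By (8),
$$\mathbb E_\sigma\sup_{g\in Z}|T(g,\mu_\sigma)-T(g,\mu)|\le\mathbb E_\sigma\max_{F\in\mathcal N}|\zeta(F)|+O(1/n).\tag{9}$$

*Step 3: a packing bound.* Let $0<\delta\le1$, and let $F_1,\dots,F_K\in\mathcal N$ satisfy $\mu(F_i\triangle F_j)>\delta$ for $i\ne j$. We claim that
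$$\log K=O(\log^2(2/\delta)),\tag{10}$$
uniformly in $n$ and in the pairs. The argument is a variant of Dudley's sampling argument [15].

It suffices to treat $\delta$ below a small constant $\delta_0$. If $\delta<128\eta$, then $n<(128/\delta)^3$ and Lemma 4 gives (10). So let $\delta\ge128\eta$, and put
$$k=\lceil\delta^{-3}\rceil,\qquad\Pi=\exp(L\log^2(2k)).$$
For small $\delta_0$, Step 1 gives $R_k\le\delta/64$. Suppose that $K>2\Pi$. After discarding sets, we may assume $K=\lfloor2\Pi\rfloor+1$.

Let $\nu$ be the empirical measure of $k$ independent draws from $\mu$, with support $S'$. Let $g_i$ be an object witnessing $F_i\in\mathcal N$. Extend $F_i\cap S'$ to a set $F_i'$ that is critical for $g_i$ in $S'$. Then
$$\mathbb E\,\nu(F_i'\setminus F_i)\le\mathbb E\big[1-T(g_i,\nu)-\nu(F_i)\big]\le R_k+2\eta\le\delta/32.$$
Call $i$ *good* if $\nu(F_i'\setminus F_i)\le\delta/4$. By two applications of Markov's inequality, at least half of the indices are good with probability at least $3/4$.

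By Chernoff's inequality, the probability that $\nu(F_i\triangle F_j)\le\delta/2$ for some $i\neq j$ is at most $K^2e^{-k\delta/8}$. This is below $1/2$ for small $\delta_0$. Hence, for some outcome, at least half of the indices are good and all pairs satisfy $\nu(F_i\triangle F_j)>\delta/2$. The sets $F_i'$ with good indices are then pairwise distinct. This gives $K/2\le|\mathcal C(S')|\le\Pi$, a contradiction. Thus $K\le2\Pi$, which proves (10).

*Step 4: chaining.* The process $\zeta$ has sub-Gaussian increments for the pseudometric $(\mu(F\triangle F')/n)^{1/2}$, and $\zeta(\emptyset)=0$. By (10) and Dudley's entropy bound,
$$\mathbb E_\sigma\max_{F\in\mathcal N}|\zeta(F)|=O\Big(n^{-1/2}\int_0^1\log(2/u^2)\,du\Big)=O(n^{-1/2}).$$
Now (9) and (7) complete the proof. ∎

**Remark 2.** The rate cannot be improved, apart from trivial cases. Suppose that $g\notin\gamma(x)$ for some $g\in Z$ and $x\in G$. Then $T(g,p\delta_g+(1-p)\delta_x)=p$, so the problem contains the estimation of a Bernoulli parameter. In this case, finite Carathéodory number and (C2) give $R_n^*\asymp R_n\asymp n^{-1/2}$.

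### 5.3. Borel probability measures

We use two results from measure theory.

- *Kellerer's alternative*, see [23] and [5, Proposition 2.1]. Let $Q$ be a Borel probability measure on a Polish space $G$, and let $H\subseteq G^s$ be Borel with $s\ge2$. Then either there is a $Q$-null Borel set containing a coordinate of every point of $H$, or some probability measure with all marginals equal to $Q$ gives $H$ positive mass.
- *Mycielski's theorem* [25]. Given Lebesgue null sets $N_n\subseteq[0,1]^n$ for $n\in\mathbb N$, there is a non-empty perfect set $\Gamma\subseteq[0,1]$ such that no tuple of distinct elements of $\Gamma$ lies in any $N_n$.

**Theorem 3.** *Let the context be regular and $g\notin\gamma(\emptyset)$. Then $T(g,P_n)\to T(g,P)$ almost surely for every Borel probability measure $P$ if and only if (C4) holds at $g$.*

*Proof.* Suppose that $a:[0,1]\to G^s$ violates (C4). Let $P$ be the law of $a_l(t)$ for independent uniform $l$ and $t$. An attribute extent that misses $g$ misses a coordinate of $a(t)$ for every $t$. Hence $T(g,P)\ge1/s$. Almost surely the observations have distinct colours $t$, so $T(g,P_n)=0$ for all $n$.

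Conversely, assume (C4) and fix $P$. By McDiarmid's inequality and the Borel–Cantelli lemma, $T(g,P_n)-\mathbb E\,T(g,P_n)\to0$ almost surely. Moreover, $\mathbb E\,T(g,P_n)\le T(g,P)$. It therefore suffices to prove
$$1-T(g,P)\ge\alpha:=\limsup_n\big(1-\mathbb E\,T(g,P_n)\big),$$
and we may assume $\alpha>0$.

Apply Lemma 3 with $Y=\{g\}$, with $\eta\le1$, and with a large $n$ such that $1-\mathbb E\,T(g,P_n)\ge\alpha-\eta$. Some realisation of $q$ satisfies
$$\int q\,dP-\eta^{-1/2}\int_{H_k}q^{\otimes k}\,dP^k\ge\alpha-3\sqrt\eta.$$
For this realisation, $\int q\,dP\ge\alpha-3\sqrt\eta$ and $\int_{H_k}q^{\otimes k}\,dP^k\le4\sqrt\eta$. Choosing $\eta$ small for each $k$, we obtain Borel functions $q_k:G\to[0,1]$ with
$$\int q_k\,dP\ge\alpha\Big(1-\frac1{2k}\Big),\qquad\int_{H_k}q_k^{\otimes k}\,dP^k\le\frac{(\alpha/2)^k}{k}.$$
Since $H_j\times G^{k-j}\subseteq H_k$, it follows that $\int_{H_j}q_k^{\otimes j}\,dP^j\le1/k$ for $j\le k$.

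A subsequence of $(q_k)$ converges weakly in $L^2(P)$ to a Borel function $q:G\to[0,1]$. Its tensor powers converge weakly in $L^2(P^j)$, as they are bounded and converge when tested against product functions. Hence $A=\{q>0\}$ satisfies $P(A)\ge\alpha$, and $Q=P(\cdot\mid A)$ satisfies $Q^j(H_j)=0$ for every $j$.

Fix $s\ge2$, and suppose that the second case of Kellerer's alternative holds for $H_s$. Condition the resulting measure on $H_s$, and write it as the law of $a(t)$ for a Borel map $a:[0,1]\to H_s$ and uniform $t$. The law of each $a_l(t)$ is absolutely continuous with respect to $Q$. Therefore, for every $n$, the tuples $(t_1,\dots,t_n)$ for which some transversal of $a(t_1),\dots,a(t_n)$ implies $g$ form a null set. Let $\Gamma$ be given by Mycielski's theorem for these null sets. Composing $a$ with a Borel injection $[0,1]\to\Gamma$ contradicts (C4).

So the first case holds for every $s\ge2$. Removing countably many null sets from $A$ leaves a Borel set $A'$ with $P(A')\ge\alpha$, no finite subset of which implies $g$. By regularity of the context, every compact subset of $A'$ lies in an attribute extent that misses $g$. Inner regularity of $P$ gives $1-T(g,P)\ge\alpha$. ∎

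**Theorem 4.** *Let the context be regular, let $Z$ be Borel, and assume (C1) and (C2). For every Borel probability measure $P$, the error $e_n=\sup_{g\in Z}|T(g,P_n)-T(g,P)|$ satisfies*
$$\mathbb Ee_n\le R_n,\qquad\Pr(e_n>R_n+u)\le e^{-2nu^2}\quad(u>0).$$
*In particular, $e_n\to0$ almost surely. For $Z=G\setminus\gamma(\emptyset)$, this is Property (P11) of [8].*

*Proof.* Property (C2) implies (C4) at every $g\in Z$. By Theorem 3, $T(g,P)=\lim_N\mathbb E\,T(g,P_N)$. This is a Borel function of $g\in Z$, so all suprema below are universally measurable.

Given $P_N$ with $N\ge n$, the first $n$ observations are drawn without replacement from the first $N$. Comparison with drawing with replacement from $P_N\in\mathscr P_0$ gives
$$\mathbb E\sup_{g\in Z}|T(g,P_n)-T(g,P_N)|\le R_n+n^2/N.$$
Fixing the first $n$ observations at arbitrary values changes $\mathbb E\,T(g,P_N)$ by at most $n/N$. Hence
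$$e_n\le\liminf_{N\to\infty}\mathbb E\Big[\sup_{g\in Z}|T(g,P_n)-T(g,P_N)|\ \Big|\ X_1,\dots,X_n\Big].$$
Fatou's lemma yields $\mathbb Ee_n\le R_n$. The tail bound is McDiarmid's inequality. Almost sure convergence follows from Theorem 1 and the Borel–Cantelli lemma. ∎

## 6. Examples

When a closure system is specified by its extents, we take all of them as attributes.

**Example 1 (continued).** A finite set $A$ implies $g$ if and only if $a\le g\le b$ for some $a,b\in A$. So the Carathéodory number is two, and $|\gamma(A)|\le2|A|$. If $|A_i|\le s$, then $\bigcap_i\gamma(A_i)$ has at most $2s$ elements. For each of them, use one colour to select an object below it and another to select an object above it. This proves (C2) with $r(s)=4s$.

By Theorems 2 and 4, the empirical depth converges at rate $n^{-1/2}$, uniformly over all objects and all Borel distributions. Recall that no choice of attributes satisfies the Glivenko–Cantelli condition here.

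**Example 2 (continued).** The antipodal pairs violate both (C2) and (C4) at $*$. By Theorem 1, no estimator of the depth of $*$ is uniformly consistent.

Now replace "diameter less than one" by "diameter at most one". Property (C2) still fails at $*$. To see this, take the antipodal pairs of a regular $2r$-gon in which only the longest diagonals exceed one.

However, (C4) now holds at $*$. If $*$ itself occurs as a coordinate, there is nothing to prove. Otherwise, each colour contains two points at distance greater than one, and these lie in two rational discs at distance greater than one. Two colours share the same pair of discs, which gives the required transversal. By Theorem 3, the empirical depth of $*$ is consistent for every Borel distribution, although no estimator is uniformly consistent.

**Example 3.** The classical VC criterion is a case of Carathéodory number one. Let $\mathcal H$ be a non-empty family of subsets of a set $X$. Let $G$ be the disjoint union of $X$ and $\mathcal H$, and put $Z=\mathcal H$. The extents are the sets that contain the object $H$ whenever they contain a point of $H$. Then $T(H,P)=P(H)$ for measures on $X$.

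If $\mathcal H$ shatters $2r$ points, then any division of them into $r$ pairs violates the inclusion in (C2). If $\mathcal H$ has finite VC dimension, then $R_n\to0$ by [30], and (C2) holds by Theorem 1.

**Example 4.** Theorem 2 needs its assumption on the Carathéodory number. Let $\delta_j\downarrow0$ be any sequence of rationals in $(0,1/2]$. Choose even integers $N_j\ge2j^2$ such that $\delta_jN_j$ is an integer. Let $G$ consist of an object $*$ and disjoint blocks $B_j$ with $|B_j|=N_j$, and put $Z=G$. The extents are all sets containing $*$, together with all sets that omit at least $\delta_jN_j$ elements of every $B_j$.

For $x\ne*$ we have $T(x,P)=P(\{x\})$. The depth of $*$ is $P(\{*\})$ plus the sum over $j$ of the mass of the $\delta_jN_j$ lightest elements of $B_j$. For every measure, the terms with $j\ge j_0$ contribute at most $\delta_{j_0}$. The other terms depend on finitely many point masses. Hence $R_n\to0$.

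On the other hand, apply Lemma 1 to $N_n/2$ copies of the uniform distribution on $B_n$. The object $*$ has depth $\delta_n$ for each copy, and no transversal implies it. This gives $R_n^*\ge\delta_n/4$ for every $n$. So the minimax risk can tend to zero arbitrarily slowly.

## 7. Conclusions

We have characterised the formal contexts in which the generalised Tukey depth admits distribution-free estimation. The criterion is a colourful Carathéodory theorem. It depends only on the closure system, and whenever it holds the empirical depth is consistent. For finite Carathéodory number the convergence then has the parametric rate. The following questions remain open.

**Explicit constants:** Theorem 4 yields simultaneous confidence bands for the depth, but the constants from our proofs are large. It would be useful to know the optimal dependence of $R_n$ on the Carathéodory number and on the number of colours.

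**Uniformity in the objects alone:** Theorem 1 treats uniformity in both objects and distributions, and Theorem 3 treats one object and one distribution at a time. For the intermediate requirement that (P11) holds for each Borel distribution separately, Theorem 4 gives a sufficient condition and Theorem 3 a necessary one. We do not have a characterisation.

**Other depth functions:** Remark 1 gives a necessary condition for a whole class of depth functions. An exact criterion for other constructions, such as the union-free generic depth of [9], is a natural next step.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski, Random sampling and approximation of MAX-CSPs, J. Comput. System Sci. 67 (2003) 212–243.

[2] E. Balas, C. S. Yu, On graphs with polynomially solvable maximum-weight clique problem, Networks 19 (1989) 247–253.

[3] I. Bárány, A generalization of Carathéodory's theorem, Discrete Math. 40 (1982) 141–152.

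[4] I. Bárány, M. Fradelizi, X. Goaoc, A. Hubard, G. Rote, Random polytopes and the wet part for arbitrary probability distributions, arXiv:1902.06519.

[5] M. Beiglböck, M. Goldstern, G. Maresch, W. Schachermayer, Optimal and better transport plans, J. Funct. Anal. 256 (2009) 1907–1927.

[6] E. Blais, R. Ferreira Pinto Jr., N. Harms, VC dimension and distribution-free sample-based testing, arXiv:2012.03923.

[7] E. Blais, C. Seth, New graph and hypergraph container lemmas with applications in property testing, arXiv:2403.18777.

[8] H. Blocher, G. Schollmeyer, Data depth functions for non-standard data by use of formal concept analysis, J. Multivariate Anal. (2025), arXiv:2402.16560.

[9] H. Blocher, G. Schollmeyer, Union-free generic depth for non-standard data, arXiv:2412.14745.

[10] H. Blocher, G. Schollmeyer, C. Jansen, Statistical models for partial orders based on data depth and formal concept analysis, in: Proceedings of IPMU 2022, Springer, 2022.

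[11] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[12] M. Cho, A. F. Holmsen, A. Jung, H. Liu, Strong invariants and Tverberg numbers in convexity spaces, arXiv:2607.29403.

[13] X. Dai, S. Lopez-Pintado, Tukey's depth for object data, J. Amer. Statist. Assoc. 118 (2023), arXiv:2109.00493.

[14] D. L. Donoho, M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, Ann. Statist. 20 (1992) 1803–1827.

[15] R. M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978) 899–929.

[16] E. Fischer, I. Newman, Testing versus estimation of graph properties, SIAM J. Comput. 37 (2007) 482–501.

[17] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

[18] L. González-De La Fuente, A. Nieto-Reyes, P. Terán, On the continuity of the Tukey depth function for fuzzy data, arXiv:2609.18322.

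[19] D. Haussler, E. Welzl, ε-nets and simplex range queries, Discrete Comput. Geom. 2 (1987) 127–151.

[20] S. Hayakawa, T. Lyons, H. Oberhauser, Estimating the probability that a given vector is in the convex hull of a random sample, arXiv:2101.04250.

[21] A. F. Holmsen, Large cliques in hypergraphs with forbidden substructures, Combinatorica 40 (2020), arXiv:1903.00245.

[22] M. G. Karpovsky, V. D. Milman, Coordinate density of sets of vectors, Discrete Math. 24 (1978) 177–184.

[23] H. G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984) 399–432.

[24] I. Molchanov, S. Nagy, Depth based on translates of a convex body: geometry, floating bodies, and empirical theory, arXiv:2610.26108.

[25] J. Mycielski, Algebraic independence and measure, Fund. Math. 61 (1967) 165–169.

[26] C. Pohoata, K. Yang, S. Zhang, Colorful Helly via induced matchings, arXiv:2501.17149.

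[27] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proceedings of SODA 2012, 373–387.

[28] J. W. Tukey, Mathematics and the picturing of data, in: Proceedings of the International Congress of Mathematicians, vol. 2, 1975, 523–531.

[29] R. van Handel, The universal Glivenko–Cantelli property, Probab. Theory Related Fields 155 (2013) 911–934.

[30] V. N. Vapnik, A. Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.
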